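# Threshold Structure Does Not Make Transmission Scheduling Tractable: Lower Bounds for Approximation over ON/OFF Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold properties of optimal policies are used to accelerate deep reinforcement learning (DRL) for sensor scheduling. We study how far this acceleration can go. We consider discounted remote estimation over a class of independent ON/OFF links, for which an optimal policy has both the channel-state and the age-of-information threshold properties at every system size. We prove that, for some $\delta>0$, no deterministic algorithm running in time $2^{S^\delta}$ on $S$-bit systems can always select, at a given state, an action whose cost-to-go is within a factor $2^{S^\delta}$ of the optimum. This bound needs no complexity assumption. Approximating the optimal cost is EXP-complete when the discount factor is part of the input, and PSPACE-complete for every fixed rational discount factor. Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, polynomial-size actor networks cannot guarantee the above factor, however they are trained. These are worst-case results. They use processes with a large one-step gain, which may be scalar or, in higher dimension, have any prescribed rational spectral radius above one.

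**Index Terms:** Remote state estimation, sensor scheduling, threshold structure, hardness of approximation.

## I. Introduction

A remote estimator that tracks many unstable processes over a few wireless channels must decide in every slot which sensors transmit, and on which channels. This is a Markov decision process (MDP) whose state contains each sensor's age of information (AoI) and each link's quality. The number of states grows exponentially with the network size.

One response is to identify structure in the optimal policy. Threshold behavior in the AoI was studied for a single channel in [2] and for static channels in [3]. Chen et al. [1] considered $N$ sensors and $M$ fading channels. They derived a channel-state threshold property for general systems and AoI-state threshold results in special cases. They then built both properties into DRL, reporting about 50% less training time and 10% to 25% lower mean-square error (MSE). Later work exploited monotonicity and convexity of the value functions [4], [5], reaching 40 devices and 20 channels.

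These results suggest that a complete structure theorem, combined with a suitable learning method, might yield an efficient scheduler with a performance guarantee. We show that, in the worst case, it does not.

Existing lower bounds do not settle this question. The control of queueing networks [6] and succinctly described MDPs [7] is EXP-complete, but those models allow much richer dynamics than age counters. The closest deterministic problem is pinwheel scheduling [8], recently proved NP-hard [9] and PSPACE-complete [10]. Cyclic routing with recurring deadlines is also PSPACE-complete [11]. For stochastic problems, including online matching, PSPACE-hardness of approximation is known [12], [13]. We obtain EXP-hardness of approximation within an exponential factor, inside the model of [1] and with its threshold properties in force.

Our contributions are as follows.

- We identify a class of ON/OFF systems in which both threshold properties hold for all $N$ and $M$. The entire optimal assignment is unchanged when a scheduled sensor ages.
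- We show that a single scheduling decision in this class can encode any exponential-time computation, and that the wrong decision multiplies the cost by an exponential factor. This gives an **unconditional running-time lower bound** for deterministic algorithms, and conditional lower bounds for randomized algorithms, memory, and actor-network size.
- We prove matching upper bounds. Approximating the optimal cost is **EXP-complete** when the discount factor is part of the input, and **PSPACE-complete** when it is fixed. For scalar processes without fading, the problem is in PSPACE.

The construction makes the scheduler act as the prover in an interactive proof whose challenges come from fading. The protocol combines sum-check [14] with the layer-by-layer reduction of [15]. The use of proof systems for stochastic inapproximability follows [12], and the use of deadlines to carry truth values through time follows [11]. The new part is their realization with age counters and independent link states.

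**Outline:** Section II gives the model, and Section III establishes the threshold structure. Section IV states the lower bounds, and Section V constructs the hard systems. Section VI concludes. Technical proofs are in the appendices.

## II. System Model

We use the model of [1], with $N$ sensors, $M\le N$ channels, and slots $t=0,1,\dots$.

### A. Processes and Local Estimation

Process $n$ satisfies
$$\mathbf x_{n,t+1}=\mathbf A_n\mathbf x_{n,t}+\mathbf w_{n,t},\qquad \mathbf y_{n,t}=\mathbf C_n\mathbf x_{n,t}+\mathbf v_{n,t}.$$
The noises are independent, zero-mean and Gaussian, with covariances $\mathbf W_n$ and $\mathbf V_n$. The spectral radius of $\mathbf A_n$ exceeds one. Sensor $n$ runs a steady-state Kalman filter with posterior error covariance $\bar{\mathbf P}_n$.

### B. Communications and Remote Estimation

The scheduler observes the matrix $\mathbf H_t$ of link states. It then assigns each channel to one sensor, giving no sensor more than one channel. We write $a_n=m$ if sensor $n$ receives channel $m$, and $a_n=0$ if it receives none.

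We use two link states: ON, with drop probability zero, and OFF, with drop probability one. Link states are independent across links and slots. Each link is *permanent* (always ON), *absent* (always OFF), or *fading* (ON with probability $1/2$). We only consider matrices $\mathbf H$ of positive probability.

**Definition 1 (Regular System).** Such a system is *regular* if every sensor has a permanent link, and the permanent links contain a matching that covers all $M$ channels.

A sensor is *served* when it is scheduled on an ON link. Its AoI satisfies $\tau_{n,t+1}=1$ if it is served in slot $t$, and $\tau_{n,t+1}=\tau_{n,t}+1$ otherwise. Its MSE is the nondecreasing function
$$c_n(\tau)=\operatorname{Tr}f_n^{\tau}(\bar{\mathbf P}_n),\qquad f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^\top+\mathbf W_n .$$
Round robin over permanent links keeps all ages bounded, so every regular system can be stabilized.

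## III. Problem Formulation and Threshold Structure

### A. MDP Formulation

The state is $\mathbf s=(\boldsymbol\tau,\mathbf H)$. For $\gamma\in(0,1)$, define
$$V^\pi(\mathbf s)=\mathbb E^\pi_{\mathbf s}\sum_{t\ge0}\gamma^t\sum_{n}c_n(\tau_{n,t}),\qquad V^*(\mathbf s)=\inf_\pi V^\pi(\mathbf s).$$
Policies may be randomized and history dependent. Up to sign and a factor $\gamma$, this is the objective of [1].

Let $Q(\mathbf s,\mathbf a)$ be the minimum cost when the first action is $\mathbf a$. Since costs are nonnegative and the action set is finite, value iteration from zero converges to $V^*$. Moreover, $V^*=\min_{\mathbf a}Q(\cdot,\mathbf a)$, and every stationary policy attaining this minimum is optimal [16, Ch. 9].

For computational statements, $\gamma$ and all matrices, including $\bar{\mathbf P}_n$, are rational and written in binary. The *size* $S$ is the bit length of these data and of the table of link types. States supplied as inputs have all ages at most $N$.

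### B. Threshold Structure of the Optimal Policy

**Definition 2 (Threshold Properties [1]).** Suppose a policy assigns channel $m$ to sensor $n$ at some state. The *channel-state threshold property* requires it to keep this assignment if only link $(n,m)$ improves. The *AoI-state threshold property* requires it to give sensor $n$ channel $m$, or a better one, if only $\tau_n$ increases.

The next result extends the single-channel switching structure of [2] to matchings.

**Theorem 1.** *Every regular system has a deterministic stationary optimal policy that uses only ON links. Its entire action is unchanged when the ages of scheduled sensors increase or unused links turn OFF. In particular, it has both threshold properties.*

*Proof.* By induction on value iteration, $U(\boldsymbol\tau)=\mathbb E_{\mathbf H}V^*(\boldsymbol\tau,\mathbf H)$ is nondecreasing in each age. Given $\mathbf s$, an action $\mathbf a$ determines the next age vector $\boldsymbol\tau^{\mathbf a}$, and
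$$Q(\mathbf s,\mathbf a)=\sum_n c_n(\tau_n)+\gamma U(\boldsymbol\tau^{\mathbf a}).$$
By regularity, augmenting paths turn any matching of ON links into one that covers all channels and retains every matched sensor. Hence some optimal action uses only ON links. Among these actions, select the first minimizer in a fixed order.

Increasing the ages of its scheduled sensors leaves $U(\boldsymbol\tau^{\mathbf a})$ unchanged for the selected action, and cannot decrease it for any competitor. Turning unused links OFF only removes competitors. Thus the selection is unchanged, which gives the AoI-state property. The channel-state property holds because every scheduled link is already in its best state. ∎

## IV. Limits of Structure-Enhanced Scheduling

We fix one of two process families: scalar processes, or processes of unrestricted dimension with a prescribed rational spectral radius $\rho>1$. The results hold for either choice.

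EXP and PSPACE are the classes of languages decidable in time $2^{\mathrm{poly}}$ and in polynomial space. BPP and P/poly correspond to randomized polynomial time and polynomial-size circuits. For a language $\mathcal L$, let $\mathcal L(x)\in\{0,1\}$ indicate whether $x\in\mathcal L$.

### A. Universality of a Single Decision

**Theorem 2.** *Let $\mathcal L\in\mathrm{EXP}$. For all sufficiently large $k$, one can construct in time $\mathrm{poly}(k)$ a regular system, a discount factor $\gamma$, a number $B>0$, a sensor $n_0$, and distinct channels $m_0,m_1$ with the following property. Each $x\in\{0,1\}^k$ determines, in polynomial time, a state $\mathbf s_x$ with ages at most $N$ such that*
$$V^*(\mathbf s_x)\le B,\qquad Q(\mathbf s_x,\mathbf a)\ge 2^kB\quad\text{whenever }a_{n_0}\ne m_{\mathcal L(x)}. \tag{1}$$
*If $\mathcal L\in\mathrm{PSPACE}$, then $\gamma$ may be any fixed rational number in $(0,1)$.*

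The proof is in Section V. The system depends only on $k$, and $x$ enters only through the ages. A good policy for this one system must therefore decide $\mathcal L$ on every input of length $k$.

**Remark 1 (Analytical Challenges).** A common route to EXP-hardness lets nature play an adversary's moves. Here an adversary would simply turn every fading link OFF, leaving a static problem.

Nor can a slot of fading force a fair random bit on the scheduler. The events that two scheduling options are unavailable are both decreasing in the link states, so Harris's inequality [17] makes them positively correlated. If they occur together with probability at most $\varepsilon$, one option is available with probability at least $1-\sqrt\varepsilon$.

We therefore let the scheduler choose each digit of a challenge from a random set of available values. It almost always has many choices, but it can rarely complete any particular challenge specified in advance.

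### B. Running Time, Memory, and Network Size

Call an action *$\delta$-acceptable* at $\mathbf s$ if $Q(\mathbf s,\mathbf a)\le2^{S^\delta}V^*(\mathbf s)$. Any deterministic policy within this factor of the optimum must begin with such an action.

**Theorem 3.** *There is $\delta>0$ for which the following hold for the task of finding a $\delta$-acceptable action, given a regular system, a discount factor and a state.*

1. *No deterministic algorithm solves the task in time $2^{S^\delta}$.*
2. *No deterministic algorithm solves it with polynomial memory, unless $\mathrm{PSPACE}=\mathrm{EXP}$.*
3. *No randomized polynomial-time algorithm solves it with probability at least $2/3$, unless $\mathrm{BPP}=\mathrm{EXP}$.*
4. *Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, there is no polynomial $p$ such that every system has a Boolean circuit of size $p(S)$ mapping its input states to $\delta$-acceptable actions.*

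*For each fixed rational $\gamma$ and a suitable $\delta>0$, statements 3 and 4 hold with PSPACE in place of EXP.*

*Proof.* By the time hierarchy theorem [18, Ch. 7], some language in EXP cannot be decided in time $O(2^k)$. Let $\mathcal L$ be its disjoint union with an EXP-complete language. Apply Theorem 2, and choose $\delta$ so that $S^\delta\le\sqrt k$ for large $k$.

An acceptable action at $\mathbf s_x$ has $Q$-value at most $2^{\sqrt k}B<2^kB$. By (1), it reveals $\mathcal L(x)$. This proves all four statements. For fixed $\gamma$, use a PSPACE-complete language instead. ∎

The time in statements 1 and 3 includes both training and inference, with the model fully known. Statement 4 covers polynomial-size actor networks evaluated with polynomial precision. It also covers any polynomial-time post-processing, such as the ranking map and the structure-enhanced action selection used with the actor in [1].

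### C. Complexity of Approximating the Optimal Cost

**Theorem 4.** *For regular systems, distinguishing $V^*(\mathbf s)\le B$ from $V^*(\mathbf s)\ge2B$, for a given rational $B>0$, is EXP-complete. It is PSPACE-complete for each fixed rational $\gamma\in(0,1)$. Both hardness results persist with $2^{S^\delta}B$ in place of $2B$, for some $\delta>0$. For scalar processes without fading links, the problem is in PSPACE even when $\gamma$ is part of the input.*

*Proof.* See Appendix D. ∎

**Remark 2 (Scope).** In the hard systems, $N$ and $M$ grow, the initial ages are prescribed, and $\|\mathbf A_n\|$ is exponentially large, although it takes only polynomially many bits to specify. The EXP lower bounds also use $\gamma$ exponentially close to one. We make no claim about average cost or bounded gains, and the results do not conflict with the experiments in [1].

## V. Construction of the Hard Systems

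### A. Deadline Processes

We first turn estimation errors into penalties for missed deadlines.

**Lemma 1.** *Let $d\ge1$ and $K=4^\kappa$, with $\kappa\ge1$ an integer. In the prescribed-radius family, assume also $K\ge2\rho^2$. One can construct, in time $\mathrm{poly}(d,\kappa)$, a process in the chosen family whose MSE satisfies*
$$c(\tau)\le2K^{2\max\{\tau-d,0\}}\quad\text{for all }\tau,\qquad c(\tau)\ge K\quad\text{for }\tau>d. \tag{2}$$

*Proof.* See Appendix A. ∎

We call $d$ the sensor's *deadline*. Its age stays at most $d$ as long as consecutive services are at most $d$ slots apart.

### B. A Verifier That Tolerates Chosen Challenges

A *verifier* is a Boolean circuit $\Phi$ acting on a register $z$, which initially contains $x$ followed by zeros. In each *cycle*, a prover sends a message $\mu$. A challenge $y$ is then supplied, consisting of $R$ digits from $\{0,\dots,2^k-1\}$. The circuit $\Phi(z,\mu,y)$ outputs the next register and a pass/fail flag.

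**Lemma 2.** *For $\mathcal L\in\mathrm{EXP}$, one can construct in time $\mathrm{poly}(k)$ a verifier and positive integers $R,D\le\mathrm{poly}(k)$ and $\Theta\le2^{\mathrm{poly}(k)}$, with $\Theta D2^{-R}\le1/2$, such that the following hold for all $x\in\{0,1\}^k$.*

1. *An honest prover begins every message with the bit $\mathcal L(x)$ and passes every cycle, whatever the challenges are.*
2. *Each cycle has a set of at most $D$ bad challenges, determined by $x$ and the history through that cycle's message. If the first message begins with $1-\mathcal L(x)$ and the first $\Theta$ cycles pass, then one of their challenges is bad.*

*If $\mathcal L\in\mathrm{PSPACE}$, one can take $\Theta\le\mathrm{poly}(k)$.*

*Proof.* See Appendix B. ∎

We express the verifier as a cyclic program. It has Boolean variables and $R$ *fading variables* $Y_1,\dots,Y_R$ with domain $\{0,\dots,r-1\}$, where $r\le2^k$ is chosen later. A *literal* $(v,i)$ is true when variable $v$ has value $i$. The instruction SET $v$ chooses a new value of $v$. The instruction TEST $C$ requires some literal in the set $C$ to be true.

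One cycle consists of these steps:

1. SET the bits of $\mu$, starting with its first bit $\mu_1$.
2. SET $Y_1,\dots,Y_R$.
3. SET the $kR$ bits $y_{i,b}$ of $y$, and one variable for each gate of $\Phi$. Each output has its own gate.
4. TEST that $y$ encodes $Y_1,\dots,Y_R$, that all gates are correct, and that the flag is pass.
5. SET the bits of $z$.
6. TEST that these bits equal the corresponding output gates.

Each gate or equality needs a constant number of tests. The encoding in step 4 is enforced by the $2kR$ sets
$$\{(y_{i,b},1-\beta)\}\cup\{(Y_i,h):\text{bit }b\text{ of }h\text{ is }\beta\},\qquad \beta\in\{0,1\}.$$

We append trivially true tests until the number $J$ of instructions is a power of two. Then $J\le\mathrm{poly}(k)$, and **$J$ does not depend on $r$**. Initially, $z$ holds its prescribed contents and all other variables are zero.

Number the instructions $0,\dots,J-1$. Each variable $v$ is set by exactly one instruction $j_v$. Let $C_j$ be the tested set if instruction $j$ is a TEST, and the set of all literals of $v$ if it is SET $v$. Let $L$ be the total number of literals.

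### C. Sensors and Channels

Put $\Lambda=4J$ and $T=J\Lambda$. *Round* $j$ consists of slots $j\Lambda,\dots,(j+1)\Lambda-1$ and executes instruction $j$. Instruction indices are read modulo $J$. Define
$$o_v(j)=(j-j_v)\bmod J\in\{0,\dots,J-1\}.$$

*1) Channels.* For each instruction $j\in\{0,\dots,J-1\}$ and literal $\ell=(v,i)$, create channels $\mathrm{early}(j,\ell)$ and $\mathrm{late}(j,\ell)$. Their *phases* are $j\Lambda+o_v(j)$ and $j\Lambda+o_v(j)+1$, respectively. The *openings* of a channel are the slots congruent to its phase modulo $T$. Each round thus contains $2L$ channel openings, at offsets between $0$ and $J$.

*2) Clock sensors.* Each channel has its own sensors with deadlines $2,4,\dots,T$, permanently linked to that channel only. For a channel of phase $\phi$, the *reference pattern* serves the clock with deadline $2^i$ at the slots
$$t\equiv\phi+2^{i-1}\pmod{2^i}.$$
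This is the usual power-of-two pinwheel schedule [8]. It occupies every slot except the openings.

*3) Data sensors.* There are $2L$ further sensors.

- Each literal $\ell=(v,i)$ has a *literal sensor* with deadline $\Lambda+1$. For every $j$, it has permanent links to $\mathrm{early}(j,\ell)$ and to one late channel. That channel is $\mathrm{late}(j,\ell)$ if $j\ne j_v$, and $\mathrm{late}(j_v,(v,0))$ if $j=j_v$.
- One *probe* has deadline $\Lambda+J$. For every $j$, it is linked to $\mathrm{early}(j,\ell)$ for all $\ell\in C_j$. These links are fading if instruction $j$ sets a fading variable, and permanent otherwise.
- There are $L-1$ *fillers*, with deadline $\Lambda+J$ and permanent links to all channels.

All remaining links are absent. Every sensor has a permanent link, and the clocks provide a matching covering all channels, so the system is regular. We take $n_0$ to be the probe and $m_\beta=\mathrm{early}(0,(\mu_1,\beta))$.

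*4) Initial state.* We specify the ages by fictitious earlier services. Clocks follow their reference patterns at negative times. The probe and fillers were last served at slot $-\Lambda$. Literal sensor $(v,i)$ was last served at slot $-\Lambda+o_v(-1)+1$ if the literal is initially true, and one slot earlier otherwise. All fading links are ON at slot zero. This defines $\mathbf s_x$.

*5) Parameters.* Put $\bar t=(\Theta+1)T$. In the EXP case, take $\gamma=1-1/(2\bar t)$, so that $\gamma^{\bar t}\ge1/2$. In the PSPACE case, $\gamma$ is fixed and $\bar t\le\mathrm{poly}(k)$. In both cases we can choose $\kappa\le\mathrm{poly}(k)$, and then $r$, so that
$$K=4^\kappa\ge\frac{2^{2k+3}}{\gamma^{\bar t}(1-\gamma)},\qquad r=4\kappa\Lambda+2. \tag{3}$$
Every sensor receives the process of Lemma 1 with its deadline and this $K$.

We have $L\le2J+Rr$, $M=2LJ$ and $N=2L+M\log_2T$. The construction is therefore polynomial, and $r,N\le2^k$ for large $k$. Since $L\ge r\ge\Lambda$, the initial ages are at most $T\le N$. Finally, set $B=4N/(1-\gamma)$.

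### D. Meeting the Deadlines Executes the Program

Call a trajectory from $\mathbf s_x$ *punctual* if no age exceeds its deadline in slots $0,\dots,\bar t$. Call a slot *free* for a channel if none of that channel's clocks is served in it.

**Lemma 3 (Clock Rigidity).** *On a punctual trajectory, extended by the fictitious past, let $t<t'\le\bar t-T$ be free slots of one channel. If $t'-t<3T/2$, then $t'-t=T$.*

**Lemma 4 (Simulation).** *On a punctual trajectory, the probe is served exactly once in each round $j<\Theta J$, at the opening of $\mathrm{early}(j,\ell)$ for some $\ell\in C_j$. If each SET instruction is executed by making this literal true, then every TEST in these rounds succeeds.*

*Proofs.* See Appendix C. ∎

### E. Proof of Theorem 2

*Upper bound.* Let the clocks follow their reference patterns, and execute the program as the honest prover. At the first slot of a round that sets $Y_i$, choose a value whose probe link is ON. If all $r$ links are OFF, choose zero. By Lemma 2, all tests succeed in either case.

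At the openings of round $j$, schedule each true literal on its late channel and each false literal on its early channel. Schedule the probe on the early channel of a true literal in $C_j$, and the fillers on the remaining $L-1$ channels. This is a valid causal schedule, and only the probe can suffer a failed transmission.

A literal sensor's service gap is $\Lambda+1$ when its variable is not being set, and at most $\Lambda+2-J$ otherwise. A filler's gap is at most $\Lambda+J$. Hence every sensor other than the probe always has MSE at most $2$.

Fix a slot $t$, and let $Z$ count the probe's failed attempts since its last service. Its age is at most $\Lambda+J+Z\Lambda$. Its latest attempt belongs to the current or the preceding round, and each failure requires $r$ fresh link states to be OFF. Thus $\Pr(Z\ge i)\le2\cdot2^{-ri}$. Since $2^r=4K^{2\Lambda}$, (2) bounds its expected MSE by
$$2+\sum_{i\ge1}4\left(2^{-r}K^{2\Lambda}\right)^i\le4 .$$
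Summing over sensors and slots gives $V^*(\mathbf s_x)\le B$.

*Lower bound.* Consider any policy whose first action has $a_{n_0}\ne m_{\mathcal L(x)}$. On every trajectory, define the value chosen in a round $j$ that sets $v$ to be $i$ if the probe is served on $\mathrm{early}(j,(v,i))$ at slot $j\Lambda$. If there is no such $i$, define it to be zero. The resulting messages $\mu$ and challenges $(Y_1,\dots,Y_R)$ define a run of the verifier.

The bad set of a cycle is determined before that cycle sets $Y_1$. Call a challenge *available* if all its digits are below $r$ and the $R$ corresponding probe links are ON at their openings in that cycle. These link states are independent of one another and of the history that determines the bad set. Hence
$$\Pr(\text{some bad challenge is available in the first }\Theta\text{ cycles})\le\Theta D2^{-R}\le\tfrac12 .$$

On a punctual trajectory, Lemma 4 shows that the first message begins with $1-\mathcal L(x)$, that all $\Theta$ cycles pass, and that every chosen challenge is available. By Lemma 2, one of these challenges is bad. The trajectory is therefore punctual with probability at most $1/2$.

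Every other trajectory incurs MSE at least $K$ in some slot $t\le\bar t$. By (3) and $N\le2^k$,
$$Q(\mathbf s_x,\mathbf a)\ge\tfrac12\gamma^{\bar t}K\ge\frac{2^{2k+2}}{1-\gamma}\ge2^kB. \qquad ∎$$

## VI. Conclusion

We have shown that both threshold properties can hold exactly while a single approximately optimal scheduling decision remains EXP-hard. Stronger structure theorems therefore cannot give a deterministic polynomial-time scheduler with a worst-case polynomial approximation guarantee for the full model. Under standard complexity assumptions, randomized training and polynomial-size actor networks cannot do so either. General guarantees must restrict the systems or the criterion. Bounded one-step gains, a fixed number of channels, and the long-run average MSE are natural cases for future work.

## Appendix A: Proof of Lemma 1

Take $\mathbf C=\mathbf I$, an invertible $\mathbf A$, and $\mathbf W\succ0$. Set
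$$\mathbf X=\mathbf A\mathbf W\mathbf A^\top+\mathbf W,\qquad \mathbf V=(\mathbf W^{-1}-\mathbf X^{-1})^{-1}\succ0.$$
Then $(\mathbf X^{-1}+\mathbf V^{-1})^{-1}=\mathbf W$. Thus $\bar{\mathbf P}=\mathbf W$, and
$$c(\tau)=\sum_{i=0}^{\tau}b_i,\qquad b_i=\operatorname{Tr}\big(\mathbf A^i\mathbf W(\mathbf A^i)^\top\big).$$

In the scalar family, take $A=\sqrt K$ and $W=K^{-d}$. Then $K^{\tau-d}\le c(\tau)\le2K^{\tau-d}$, which implies (2).

For spectral radius $\rho$, index the coordinates by $0,\dots,d+1$ modulo $d+2$, and let $\boldsymbol\Pi$ be the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$. With $g=(d+2)\sqrt K$ and $\mathbf G=\operatorname{diag}(1,\dots,1,g)$, take
$$\mathbf A=\rho\,\mathbf G\boldsymbol\Pi\mathbf G^{-1},\qquad \mathbf W=\frac{\operatorname{diag}(1,g^{-2},\dots,g^{-2})}{(d+1)(d+2)\rho^{2d}} .$$
The spectral radius of $\mathbf A$ is $\rho$, and
$$b_i=\rho^{2(i-d)}\,\frac{G_{ii}^2+\epsilon_i}{(d+1)(d+2)},\qquad 0\le\epsilon_i\le d+1 .$$
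Hence $b_i\le1/(d+1)$ for $i\le d$, while $b_{d+1}\ge K$ and $b_i\le2K\rho^{2(i-d)}$ for $i>d$. It follows that $c(d)\le1$ and, for $u\ge1$,
$$K\le c(d+u)\le1+2Ku\rho^{2u}\le1+K(2\rho^2)^u\le2K^{2u}. \qquad ∎$$

## Appendix B: Proof of Lemma 2

*Circuit representation.* The standard computation-tableau construction [18, Ch. 20] expresses $\mathcal L(x)$ as the output $u^*$ of an acyclic NAND circuit. Its gates have names in $\{0,1\}^b$, where $b\le\mathrm{poly}(k)$, and its depth is at most some $\Delta\le2^b$. The predecessors $\sigma_0(x,u),\sigma_1(x,u)$ of gate $u$ are computable in polynomial time. For $\mathcal L\in\mathrm{PSPACE}$, unfolding a quantified Boolean formula gives such a circuit with $\Delta\le\mathrm{poly}(k)$.

Name the constants $0$ and $1$ by $0^b$ and $1^b$, and make each of them both predecessors of the other. Wire unused names to $0^b$. Define
$$g_0(u)=u_1,\qquad g_i(u)=1-g_{i-1}(\sigma_0(x,u))\,g_{i-1}(\sigma_1(x,u)).$$
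The constants keep their values, and $g_i$ is correct at every gate of depth at most $i$. Thus $g_\Delta(u^*)=\mathcal L(x)$.

*Arithmetization.* Introduce variables $e$ for the gates of a circuit computing $\sigma_0$ and $\sigma_1$. This gives a polynomial-size 3-CNF formula in $x$ and $\xi=(u,v,w,e)$. For each Boolean $(x,u)$, it has exactly one satisfying extension, in which $v=\sigma_0(x,u)$ and $w=\sigma_1(x,u)$. Multiplying the polynomial indicators of its clauses gives an efficiently evaluable polynomial $\Psi(x,\xi)$ of degree $\mathrm{poly}(k)$ that agrees with the formula on Boolean inputs.

Over a field $\mathbb F$, define
$$\mathrm{eq}(p,u)=\prod_{j=1}^b\big(p_ju_j+(1-p_j)(1-u_j)\big),\qquad G_i(p)=\sum_{u\in\{0,1\}^b}\mathrm{eq}(p,u)g_i(u).$$
Then $G_i$ is the multilinear extension of $g_i$, and $G_0(p)=p_1$. If $b'$ is the length of $\xi$, then
$$G_i(p)=\sum_{\xi\in\{0,1\}^{b'}}F_{i,p}(\xi),\qquad F_{i,p}(\xi)=\mathrm{eq}(p,u)\Psi(x,\xi)\big(1-G_{i-1}(v)G_{i-1}(w)\big). \tag{4}$$

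Choose $D\le\mathrm{poly}(k)$ to bound both $b$ and the degrees of the $F_{i,p}$. This bound does not depend on the field. Put
$$\Theta=\Delta(b'+1)+2,\qquad R=\lceil\log_2(2\Theta D)\rceil.$$
For every $a\ge0$, the polynomial $X^{2\cdot3^a}+X^{3^a}+1$ is irreducible over $\mathbb F_2$ [19, Thm. 1.1.28]. Use it to define $\mathbb F$, with the least $a$ satisfying $2\cdot3^a\ge kR$. Padding with zeros identifies challenges with distinct field elements.

*Protocol.* A message consists of one bit and a polynomial $q\in\mathbb F[X]$ of degree at most $D$. The first cycle records the bit $\beta$ as the claim $G_\Delta(u^*)=\beta$. Later leading bits are ignored. A claim $G_i(p)=\alpha$ with $i\ge1$ is processed in $b'+1$ cycles.

In the $j$th of the first $b'$ cycles, the coordinates $\xi_1,\dots,\xi_{j-1}$ have been fixed. The current claim is that the sum of $F_{i,p}$ over the remaining Boolean coordinates equals $\alpha$. The correct polynomial is
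$$q^*(X)=\sum_{\xi_{j+1},\dots,\xi_{b'}\in\{0,1\}}F_{i,p}(\xi_1,\dots,\xi_{j-1},X,\xi_{j+1},\dots,\xi_{b'}).$$
The verifier checks $q(0)+q(1)=\alpha$, sets $\xi_j=y$, and replaces $\alpha$ by $q(y)$.

After these cycles, the claim is $F_{i,p}(\xi)=\alpha$ at a known point $\xi=(u,v,w,e)$. In the next cycle, the correct polynomial is $q^*(X)=G_{i-1}((1-X)v+Xw)$. The verifier checks
$$\mathrm{eq}(p,u)\Psi(x,\xi)\big(1-q(0)q(1)\big)=\alpha$$
and continues with the claim $G_{i-1}((1-y)v+yw)=q(y)$.

When $i=0$, a final cycle checks $p_1=\alpha$. All subsequent cycles pass. The register holds only $x$, counters, and polynomially many field elements. Each update takes polynomial time, which gives the circuit $\Phi$.

*Correctness.* A prover that sends $\mathcal L(x)$ and $q^*$ passes every check and keeps every claim true, for all challenges.

If $q\ne q^*$, declare a challenge bad when it is a root of $q-q^*$. There are at most $D$ such challenges. In all other cases, let the bad set be empty. If the current claim is false and the check passes, then $q\ne q^*$. The next claim is then also false unless the challenge is bad. Since the final check rejects a false claim, the second assertion follows. ∎

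## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* A clock with deadline $d$ is served in every window of $d$ slots ending before $\bar t$. All windows below end before $\bar t$.

A window of $T$ slots contains at least $T/2+T/4+\dots+1=T-1$ clock services. If it contains a free slot, it therefore contains no other free slot, and exactly one service of the clock with deadline $T$. In particular, $t'-t\ge T$.

Similarly, a window of $T/2$ slots contains at least $T/2-1$ services of the other clocks. The deadline-$T$ clock therefore cannot be served at distance less than $T/2$ from a free slot. This excludes $T-1$ consecutive slots, so it must be served at distance exactly $T/2$ on both sides.

Suppose $t'=t+T+u$ with $0<u<T/2$. Then this clock is served at both $t+T/2$ and $t'-T/2=t+T/2+u$. Both slots lie in $[t,t+T-1]$, a window containing the free slot $t$. This is a contradiction. ∎

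*Proof of Lemma 4.* We first prove by induction on $j<\Theta J$ that each data sensor is served exactly once in round $j$, and that these services occupy exactly the $2L$ openings of that round.

For any channel, let $t$ be its last opening before slot $j\Lambda$. This slot is free, by the induction hypothesis or by the reference pattern. Since $t+T\ge j\Lambda$, any free slot $t'$ in round $j$ satisfies $t'-t<T+\Lambda\le3T/2$. Lemma 3 gives $t'=t+T$. Hence data sensors can be served in this round only at its $2L$ openings.

At the start of the round, each data sensor was last served no later than $(j-1)\Lambda+J$. Its deadline is at most $\Lambda+J$, so it must be served again by slot $j\Lambda+2J$, which lies in round $j$. There are $2L$ data sensors, so the induction is complete. The claim about the probe now follows from its links.

Call literal $(v,i)$ *late* in round $j$ if its sensor is served at offset $o_v(j)+1$. Otherwise it is served at offset $o_v(j)$. In round $-1$, exactly the initially true literals are late. We use three facts.

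1. If the probe uses $\mathrm{early}(j,\ell)$, then $\ell$ is late, because its only early channel is occupied.
2. If round $j$ sets $v$, then the literal selected by the probe is the only late literal of $v$, because all literals of $v$ share one late channel.
3. If round $j$ does not set $v$, then a literal of $v$ that is late in round $j$ was late in round $j-1$. Otherwise, since $o_v(j)=o_v(j-1)+1$, its service gap would be $\Lambda+2$.

By facts 2 and 3, every late literal is true under the current values of the program variables. By fact 1, every tested set contains a late literal. Thus every test succeeds. ∎

## Appendix D: Proof of Theorem 4

*Hardness.* Take an EXP-complete language, or a PSPACE-complete language when $\gamma$ is fixed. In Section V, add the instruction TEST $\{(\mu_1,1)\}$ after step 1, before padding the program.

If $x\in\mathcal L$, the honest prover passes this test, so $V^*(\mathbf s_x)\le B$. If $x\notin\mathcal L$, every punctual trajectory starts with the incorrect bit. The lower-bound argument then applies to every policy and gives $V^*(\mathbf s_x)\ge2^kB$. Since $S\le\mathrm{poly}(k)$, this proves the stated gaps.

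*Truncation.* Let $\bar c=\sum_nc_n(2N)\le2^{\mathrm{poly}(S)}$. Choose $t_0$ such that $\gamma^{t_0}\bar c/(1-\gamma)\le B/2$. It suffices to take $t_0$ polynomial in the input length times $(1-\gamma)^{-1}$. Let $\widehat V$ be the optimal cost of the first $t_0+N$ slots, attained by a policy $\hat\pi$. We claim that
$$\widehat V\le V^*(\mathbf s)\le\widehat V+B/2. \tag{5}$$
The first inequality holds because costs are nonnegative.

For the second, follow $\hat\pi$ before slot $t_0$, and afterwards simulate it on the observed link states. Call a sensor *waiting* until its first actual service at or after $t_0$. In each of the next $N$ slots, use the simulated action if it serves a waiting sensor. Otherwise serve a waiting sensor, if one remains, on a permanent link. After these slots no sensor is waiting, and we switch to round robin.

A waiting sensor has the same age as in the simulation. From slot $t_0$ on, every other sensor has age at most $2N$. The additional cost is therefore at most $\gamma^{t_0}\bar c/(1-\gamma)$, which proves (5). It remains to distinguish $\widehat V\le B$ from $\widehat V\ge3B/2$.

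*Membership.* The horizon, the numbers of reachable states and actions, and the bit lengths in exact backward induction are all at most exponential in a polynomial of the input length. This gives membership in EXP.

For fixed $\gamma$, the horizon and the bit lengths are polynomial. Depth-first evaluation of the same recursion uses polynomial space.

For scalar processes without fading, a nondeterministic machine can guess the actions one slot at a time while updating the MSEs and the discounted sum. These updates involve at most exponentially many additions and multiplications of nonnegative numbers. Floating-point numbers with polynomially many mantissa and exponent bits therefore keep the relative error below $1/10$. The machine accepts if the computed sum is at most $6B/5$. Since nondeterministic polynomial space equals PSPACE [18, Ch. 7], the last assertion follows. ∎
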